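# Recurrence decides whether relay learning reaches the social optimum in multi-player stochastic games

Claude

*Autonomous unpublished manuscript*

## Abstract

Individuals in a changing environment must learn how to behave from what they see around them. When can such learning find the best collective outcome in a large population? We study multi-player stochastic games on networks of bounded degree, with environments that forget their initial state. The turn passes between neighbors. Each individual runs its own soft Q-learner and receives one number from its successor. Its step size is small and its radius of view is large, to an extent fixed by the discount factor and the selection intensity. We show that the worst-case shortfall from a central planner's average payoff equals a discounted escape probability, up to constant factors and an exploration term. When the turn goes to a random neighbor, a dichotomy follows. On a recurrent family of networks, such as the planar ones, parameters independent of the population size bring every such game arbitrarily close to its optimum within a bounded number of rounds per capita. On any other family, a single public goods game defeats all such parameters. If the Markov rule for passing the turn can be designed, with turns proportional to degree, the dividing line moves from recurrence to hyperfiniteness.

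## 1 Introduction

Cooperation depends on who interacts with whom. Under natural selection, this dependence is described by simple rules on regular graphs [1] and by coalescing random walks on general graphs [2]. Cooperation also depends on the environment, which the players' actions may enrich or degrade [3,4].

Less is known when behavior changes through reinforcement. Huang, Cao and Wang [5] introduced a model in which successive focal players on a network share one policy, trained toward their long-run average payoff in a multi-player stochastic game. They gave a weak-selection condition for cooperation, which takes the same form on complete and regular graphs. They identified the population-wide sharing of experience, perfect environmental information and asynchronous play as limitations. More recently, Geng et al. [6] derived conditions under which cooperative profiles are stable under learning. These results leave open which population structures allow learning to find the best collective outcome.

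Control theory offers partial answers in other models. Payoff-based rules select welfare-maximizing profiles of a fixed game as noise vanishes [7]. Localized algorithms reach approximate stationary points of the average reward [8], or near-optima of a regularized discounted reward [9], under weak-interaction assumptions. Closest in spirit to our work, Hutchcroft, Rospuskova and Tamuz [10] showed that efficient local play of the pure coordination game is possible exactly on hyperfinite (amenable) networks, where logit dynamics achieves it.

Here we take the objective of [5] and make its succession of focal players local. The turn is handed to a neighbor, and no policy is shared. For this process we obtain a necessary and sufficient condition on bounded-degree networks for learning to approach the global optimum of *every* game whose environment forgets its initial state. Neither weak selection nor weak interaction is assumed. Under random handover the condition is recurrence of the random walk, which is strictly stronger than hyperfiniteness: square lattices satisfy it and cubic lattices do not. Linear public goods games turn out to be a complete test. If the learners can solve those, they can solve all the others.

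## 2 Model and Methods

### 2.1 Model

A population of $N$ individuals occupies a connected simple graph $G$ with edge set $E$. We fix a group size $d\ge2$ and a bound $\Delta\ge2$. Throughout, all degrees satisfy $d-1\le k_i\le\Delta$. Put $\mu_i=k_i/(2|E|)$. Each individual $y$ has a standing action $x_y$, equal to $1$ for cooperation and $0$ for defection.

A *handover rule* is an irreducible stochastic matrix $P$ with stationary distribution $\mu$, such that $P_{iy}>0$ only if $y=i$ or $y$ is a neighbor of $i$, written $y\sim i$. The focal players $I_0,I_1,\ldots$ form a stationary Markov chain with matrix $P$. The main example is *random handover*, $P_{iy}=1/k_i$ for $y\sim i$. Similar chains of play appear in models of upstream reciprocity [11].

The population is divided in an arbitrary way into *patches*. Each patch has an environmental state in a set $\mathcal S$ of size at most $M$. A single patch gives a common environment, as in [5]. One patch per individual gives local resources.

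In round $t$, a uniformly random set $Y_t$ of $d-1$ neighbors joins the focal player $i=I_t$. Suppose that $j$ of them have standing action $1$ and that the patch of $i$ is in state $s$. The focal player chooses $a_t=a$, which becomes its standing action, and receives $u_t=u(i,s,j,a)\in[0,1]$. Its patch then moves to a state drawn from $K(\cdot\mid s,j,a)$. A *game* consists of the patches, $u$ and $K$. Initial actions and states are arbitrary.

We say that the game has *forgetting time* $\Gamma\ge1$ if there is a function $\psi:\mathcal S^2\to[0,\Gamma]$, zero on the diagonal, with the following property. For $s\ne s'$ and every $(j,a)$, the laws $K(\cdot\mid s,j,a)$ and $K(\cdot\mid s',j,a)$ have a coupling $(\sigma,\sigma')$ such that
$$\mathbb E\,\psi(\sigma,\sigma')\le\psi(s,s')-1.\tag{1}$$
Thus two copies of a patch that are treated alike can be made to agree within $\Gamma$ turns on average. If these laws are always within total variation distance $1-1/\Gamma$, one can take $\psi=\Gamma\mathbf 1_{s\ne s'}$. In particular, $\Gamma=1$ when the next state depends only on the actions.

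The *public goods game* (PGG) with synergy factor $r\in(1,d)$ pays $(j+a)r/d-a$. We rescale it to
$$u=\frac12+\frac{j}{2(d-1)}-ca,\qquad c=\frac{d-r}{2r(d-1)}\in\Big(0,\frac12\Big).\tag{2}$$

### 2.2 Methods

#### 2.2.1 Relay learning

The parameters are a discount factor $\lambda\in(0,1)$, a selection intensity $\beta>0$, a step size $\alpha\in(0,1)$ and an integer radius $\ell\ge1$. We call $H=1/(1-\lambda)$ the *horizon*.

The observation $o_t$ consists of $I_t$, $Y_t$, and the standing actions and patch states of the individuals within distance $\ell$ of $I_t$. Every individual keeps a critic, that is, a table $q(o,a)$ for its own observations. Initial entries are arbitrary numbers in $[0,H]$. Each table has at most $B=2^{\Delta+1}(2M)^{\Delta^{\ell+1}}$ entries.

The focal player chooses $a$ with probability proportional to $e^{\beta q_t(o_t,a)}$. Its successor reports the number
$$v_t=m\big(q_t(o_{t+1},\cdot)\big),\qquad m(b_0,b_1)=\frac1\beta\log\frac{e^{\beta b_0}+e^{\beta b_1}}2 .$$
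The focal player then updates one entry:
$$q_{t+1}(o_t,a_t)=(1-\alpha)q_t(o_t,a_t)+\alpha(u_t+\lambda v_t).\tag{3}$$
This is soft Q-learning [12] with the value passed back by a neighbor, as in Q-routing [13]. The learners are not told $u$ or $K$.

Put $p=2H(\beta H+1)$ and $\kappa=1/(128H^3)$. The parameters are *admissible* if
$$\lambda^\ell\le\kappa\quad\text{and}\quad\alpha\le\kappa^p.\tag{4}$$
Every pair $(\lambda,\beta)$ can be completed to admissible parameters. We set $T_0=B/(\alpha\kappa^p)$, which does not depend on $N$.

#### 2.2.2 Loss and escape rate

As in [5], performance is the average payoff of the focal players,
$$\rho_T=\frac1T\sum_{t<T}\mathbb E\,u_t.$$
The *social optimum* $\rho^*$ is the supremum of $\limsup_T\rho_T$ over all initial conditions and all planners. A planner knows the game, sees the whole history and chooses every action, under the same handover rule. The *loss* of the learners is $\mathcal L_T=\rho^*-\rho_T$.

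Let $\tau_y\ge1$ denote the first positive time at which a chain visits $y$. Put $f(i,y)=\hat{\mathbb E}_i\lambda^{\tau_y}$, where the hat refers to the time reversal of $P$. The *escape rate* $\eta$ is the average of $1-f$ over directed edges:
$$\eta=\sum_i\mu_i\eta_i,\qquad \eta_i=\frac1{k_i}\sum_{y\sim i}\big(1-f(y,i)\big).\tag{5}$$
Since $f\le\lambda$, we have $\eta_i\ge1/H$. Random handover is reversible, so conditioning on the first step gives, in that case,
$$\eta=1-\mathbb E\,\lambda^{\tau-1},\tag{6}$$
where $\tau$ is the time at which the walk first returns to its starting point $I_0\sim\mu$.

## 3 Results

### 3.1 Conditions for reaching the social optimum

The escape rate controls the worst-case loss from both sides (see Supporting Information SI.1–SI.3).

**Theorem 1.** *Take any network and handover rule as in Section 2.1, and any admissible parameters.*

*(a) In every game with forgetting time $\Gamma$, for all $T\ge T_0N$,*
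$$\mathcal L_T\le(d+2)(\Gamma+1)\,\eta+\frac{\log2}{\beta}.\tag{7}$$

*(b) In some game of the form (2) with individual costs $c_i$, we have $\liminf_T\mathcal L_T\ge\eta/16$.*

*(c) If $\eta\ge\delta>0$, then in the PGG with $c=1/2-\delta/16$ we have $\liminf_T\mathcal L_T\ge\delta^2/128$.*

The bound (7) involves no mixing or covering time of the network. It allows any payoff table, including those with thresholds or many inefficient equilibria.

A family $\mathcal G$ of networks is *recurrent* if, under random handover,
$$\lim_{n\to\infty}\ \sup_{G\in\mathcal G}\ \Pr(\tau>n)=0 .$$
Our main result is the following characterization (see SI.4).

**Theorem 2.** *Let $\mathcal G$ be a family of networks with degrees in $[d-1,\Delta]$, and use random handover. The following are equivalent.*

*(i) $\mathcal G$ is recurrent.*

*(ii) For all $\varepsilon>0$, $M$ and $\Gamma$, there are admissible parameters such that $\mathcal L_T\le\varepsilon$ for every $G\in\mathcal G$, every game with at most $M$ states per patch and forgetting time $\Gamma$, and every $T\ge T_0N$.*

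*(iii) For every PGG and every $\varepsilon>0$, there are admissible parameters such that $\liminf_T\mathcal L_T\le\varepsilon$ on every $G\in\mathcal G$.*

Planar networks of bounded degree form a recurrent family [14]. More precisely, on a finite planar graph with degrees at most $\Delta$, a walk from a uniform vertex avoids its start for $n\ge2$ steps with probability at most $C_\Delta/\log n$ [15, Theorem 1.4]. We have $\mu_i\le\Delta/N$, and (6) gives $\eta\le n/H+\Pr(\tau>n)$. Taking $n=\lceil\sqrt H\rceil$ in (7) yields
$$\mathcal L_T\le \frac{C}{\log H}+\frac{\log2}\beta$$
on all these planar networks, with $C$ depending only on $d$, $\Gamma$ and $\Delta$.

For the PGG we also obtain the level of cooperation at any selection intensity (see SI.3).

**Corollary.** *Consider the PGG on a vertex-transitive network with random handover, and fix $\lambda$ and $\beta$. Let $T\to\infty$, and then $\alpha\to0$ and $\ell\to\infty$. The expected frequency of cooperation tends to $1/(1+e^{-\beta[(1-\eta)/2-c]})$. This exceeds $1/2$ if and only if*
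$$r>\frac{d}{d-(d-1)\eta}.\tag{8}$$

Table 1 evaluates (8) using classical return probabilities. Its first two rows have the same degree but different thresholds.

**Table 1.** Limiting thresholds as the network grows and then $\lambda\to1$.

| Vertex-transitive network | $d$ | $\eta$ | Threshold for $r$ |
|---|---|---|---|
| Square torus | 5 | $0$ | $1$ |
| Degree 4, girth tending to infinity | 5 | $2/3$ | $15/7$ |
| Cubic torus | 7 | $\approx0.659$ | $\approx2.30$ |

### 3.2 Random vs. designed handover

Can a better order of play rescue a family that is not recurrent? Let $\varphi_G(L)$ be the smallest fraction of edges cut by a partition of $G$ into communities of size at most $L$. A family is *hyperfinite* if $\sup_G\varphi_G(L)\to0$ as $L\to\infty$.

**Theorem 3.** *Every handover rule satisfies*
$$\eta\ge\tfrac14\,\varphi_G(4H).$$
*For every $L\ge1$, some handover rule satisfies $\eta\le\varphi_G(L)+2\Delta L/H$. Consequently, if a handover rule may be chosen for each network along with the parameters, then (ii) and (iii) of Theorem 2 are each equivalent to hyperfiniteness.*

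The proof is in SI.4. Cubic lattices are hyperfinite and can therefore be rescued. Expanders cannot. Suppose that every set $X$ of at most $N/2$ nodes has at least $h\sum_{i\in X}k_i$ outgoing edges. Then $\varphi_G(N/2)\ge h$. By Theorem 1(c), one fixed PGG has a long-run loss of at least $h^2/2048$ under every handover rule and all admissible parameters with $H\le N/8$.

### 3.3 Learning under concurrent play

Now let $n$ independent stationary chains of play use the individuals' tables, with round $t$ assigned to chain $t\bmod n$. The successor and co-players of a chain are drawn right after its move. The successor reports at once and acts in round $t+n$. The planner faces the same $n$ chains.

**Theorem 4.** *Suppose that each patch is one individual, the forgetting time is $\Gamma$, the parameters are admissible, and $n\le\kappa^p\Delta^{-\ell-2}N$. Then (7) holds for all $T\ge T_0N$.*

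The proof is in SI.5. If $n$ is a sufficiently small fixed fraction of $N$, the number of moves required of each chain is independent of the population size.

## 4 Discussion

A learner with a finite horizon invests only in benefits that arrive along its chain of play within that horizon. On a recurrent network, the chain mostly meets actions that it has itself recently chosen. The inherited configuration then matters little, and the discounted problem has almost the same value as the planner's. On other networks a fixed share of the benefits escapes. The process is a controlled lamplighter walk, and the dichotomy is analogous to the role of recurrence for random walks on lamplighter groups [16].

Several limitations remain. The learners value their successors' payoffs, as the objective of [5] does, so the theorems do not describe equilibria of purely selfish individuals. The order of play differs from the uniform sampling of [5], and a single chain need not have visited everyone by round $T_0N$. The constants $B$ and $T_0$ are very large, and the density allowed in Theorem 4 is very small. The lower bounds concern admissible parameters and do not exclude cooperation caused by inaccurate critics. Fully synchronous play, and environments whose state spreads directly between patches, remain open.

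---

# Supporting Information

## SI.1 Accuracy of the critics

A full state $z$ lists the focal player, its co-players, all standing actions and all patch states. Given the history and $a_t$, the law of $z_{t+1}$ depends only on $(z_t,a_t)$.

The function $m$ is increasing, commutes with the addition of constants, and satisfies $m(0,0)=0$. Hence the equations
$$Q(z,a)=u(z,a)+\lambda\,\mathbb E[V(z')\mid z,a],\qquad V(z)=m(Q(z,\cdot))\tag{SI.1}$$
have a unique solution, with values in $[0,H]$. Let $U$ be the value function obtained with $\max$ in place of $m$. Since $m\ge\max-\beta^{-1}\log2$,
$$V\ge U-H\beta^{-1}\log2.\tag{SI.2}$$

Iterate (SI.1) from $Q_0=0$. Then $0\le Q-Q_n\le H\lambda^n$. The turn moves by at most one edge per round. By induction, $Q_n$ therefore depends on $z$ only through the focal player, its co-players, and the actions and patch states within distance $n$. The same argument applies to $U$. Thus
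$$Q(\cdot,a),\ V\text{ and }U\text{ vary by at most }H\lambda^\ell\text{ among states with the same observation.}\tag{SI.3}$$

Put $e_t=\max_a|q_t(o_t,a)-Q(z_t,a)|$ and $\bar e_T=T^{-1}\sum_{t<T}\mathbb E\,e_t$.

**Lemma 1.** *For any parameters,*
$$\bar e_T\le2H^2\Big[\lambda^\ell+2\alpha^{1/p}+\Big(\frac{BN}{\alpha T}\Big)^{1/p}\Big].$$
*In particular, $\bar e_T\le1/(16H)$ for admissible parameters and $T\ge T_0N$.*

*Proof.* We regroup the update weights along the trajectory, as in [17], and use a high moment to absorb the cost of exploration. Define
$$\|X\|=\Big(\frac1T\sum_{t<T}\mathbb E|X_t|^p\Big)^{1/p},\qquad \tilde e_t=|q_t(o_t,a_t)-Q(z_t,a_t)|.$$
All entries stay in $[0,H]$, so each action has conditional probability at least $1/(1+e^{\beta H})\ge e^{-\beta H-1}$. By the choice of $p$,
$$\|\tilde e\|\ge \exp\Big(-\frac1{2H}\Big)\|e\|\ge\Big(\lambda+\frac1{2H}\Big)\|e\|.\tag{SI.4}$$

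Let $\xi_t=\lambda\big(V(z_{t+1})-\mathbb E[V(z_{t+1})\mid z_t,a_t]\big)$. This variable has mean zero given the history through $a_t$, and $|\xi_t|\le H$. One update changes an entry by at most $\alpha H$, so
$$u_t+\lambda v_t=Q(z_t,a_t)+\xi_t+\lambda\big(v_t-V(z_{t+1})\big),\qquad|v_t-V(z_{t+1})|\le e_{t+1}+\alpha H.\tag{SI.5}$$

Let $t_1<\dots<t_{n_t}$ be the rounds before $t$ that used the entry $(o_t,a_t)$. Put $A_{t,t_k}=\alpha(1-\alpha)^{n_t-k}$, and $A_{t,t'}=0$ for all other $t'$. Every row and every column of $A$ sums to at most one. Write $W_t=\sum_{t'}A_{t,t'}\xi_{t'}$. Unrolling (3) and using (SI.3) and (SI.5) gives
$$\tilde e_t\le H(1-\alpha)^{n_t}+H\lambda^\ell+\alpha H+|W_t|+\lambda\sum_{t'<t}A_{t,t'}e_{t'+1}.\tag{SI.6}$$

There are at most $BN$ entries, so $\sum_t(1-\alpha)^{pn_t}\le BN/\alpha$. The first term of (SI.6) thus has norm at most $H(BN/(\alpha T))^{1/p}$. By Jensen's inequality and the row and column sums of $A$, the last term has norm at most $\lambda\|e\|$.

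To bound $W$, start an auxiliary table at $w_0=0$ and update it by
$$w_{t+1}(o_t,a_t)=(1-\alpha)w_t(o_t,a_t)+\alpha\xi_t.$$
Then $W_t=w_t(o_t,a_t)$. In round $t$, the sum of the squared entries has conditional expected increment at most $-\alpha W_t^2+\alpha^2H^2$. This sum starts at zero and stays nonnegative, so $\sum_{t<T}\mathbb EW_t^2\le\alpha H^2T$. Since $|W_t|\le H$ and $p\ge2$, we get $\|W\|\le H\alpha^{1/p}$.

Using $\alpha\le\alpha^{1/p}$, we conclude that
$$\|\tilde e\|\le H\big[\lambda^\ell+2\alpha^{1/p}+(BN/(\alpha T))^{1/p}\big]+\lambda\|e\|.$$
Together with (SI.4) and $\bar e_T\le\|e\|$, this proves the first claim. Under (4) and $T\ge T_0N$ the bracket is at most $4\kappa$, which proves the second. ∎

## SI.2 Deriving the upper bound on the loss

Let $U_+(i,Y)$ and $U_-(i,Y)$ be the maximum and minimum of $U$ over states with focal player $i$ and co-players $Y$. Let $\bar U_\pm$ be their means under the law of $(I_t,Y_t)$. This law depends neither on $t$ nor on the actions.

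**Lemma 2.** *If the forgetting time is $\Gamma$, then $(1-\lambda)(\bar U_+-\bar U_-)\le(d+1)(\Gamma+1)\eta$.*

*Proof.* Take two states $z,z'$ with the same $(i,Y)$. Run two copies of the game from them, with common focal players and co-players. The first copy follows a policy that attains $U$, and the second copies its actions.

Let $F_t$ be the event that some member of $\{I_t\}\cup Y_t$ is not among $I_0,\dots,I_{t-1}$. Outside $F_t$, both copies have the same $j$. Let $F'_t$ be the event that $F_t$ fails but the states of the focal patch differ. Couple the transitions of that patch arbitrarily on $F_t$, by (1) on $F'_t$, and identically otherwise.

Each copy has the correct transition law given the joint past. Bellman's inequality therefore bounds the discounted payoff of the second copy by $U(z')$. The payoffs agree outside $F_t\cup F'_t$, so
$$U(z)-U(z')\le\sum_t\lambda^t\big[\Pr(F_t)+\Pr(F'_t)\big],$$
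where probabilities are conditional on $(I_0,Y_0)=(i,Y)$.

Let $\Psi_t$ be the sum of $\psi$, evaluated at the two copies' states, over the patches visited before round $t$. We have $\Psi_0=0$ and $\Psi_t\ge0$. On $F_t$, it increases by at most $\Gamma$. On $F'_t$, the focal patch has already been visited, so it decreases by at least one in conditional expectation. Otherwise it is unchanged. Hence
$$\sum_{t\le n}\Pr(F'_t)\le\Gamma\sum_{t\le n}\Pr(F_t)\qquad\text{for every }n.$$
Multiply by $(1-\lambda)\lambda^n$ and sum over $n$. Maximizing over $z,z'$ and averaging over $(i,Y)$ then gives
$$\bar U_+-\bar U_-\le(\Gamma+1)\sum_t\lambda^t\Pr(F_t).$$

Given $I_t=i$, the sequence $I_{t-1},\dots,I_0$ follows the reversed chain. Therefore
$$(1-\lambda)\sum_t\lambda^t\Pr\big(y\notin\{I_0,\dots,I_{t-1}\}\mid I_t=i\big)=1-f(i,y).$$
Each neighbor of $i$ is a co-player with probability $(d-1)/k_i$. The co-players thus contribute at most $(d-1)\eta$ to $(1-\lambda)\sum_t\lambda^t\Pr(F_t)$.

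For the focal player, the strong Markov property gives $f(i,i)\ge f(i,y)f(y,i)$. Hence $1-f(i,i)\le(1-f(i,y))+(1-f(y,i))$. Averaging over directed edges bounds its contribution by $2\eta$. ∎

*Proof of Theorem 1(a).* Every planner satisfies $\mathbb Eu_t\le\mathbb EU(z_t)-\lambda\mathbb EU(z_{t+1})$. Summing over $t$ gives
$$\rho^*\le(1-\lambda)\bar U_+.\tag{SI.7}$$

The Boltzmann distribution $\pi$ of a pair $b=(b_0,b_1)$ satisfies
$$\sum_a\pi_ab_a=m(b)+\beta^{-1}\sum_a\pi_a\log(2\pi_a)\ge m(b).$$
For the learners, this implies $\mathbb EQ(z_t,a_t)\ge\mathbb EV(z_t)-2\mathbb Ee_t$. By (SI.1),
$$\mathbb Eu_t\ge\mathbb EV(z_t)-\lambda\mathbb EV(z_{t+1})-2\mathbb Ee_t.$$
Summing and applying (SI.2), we obtain
$$\rho_T\ge(1-\lambda)\bar U_--\frac{\log2}\beta-2\bar e_T-\frac HT.\tag{SI.8}$$
By Lemma 1 and $T\ge1/\kappa$, we have $2\bar e_T+H/T\le1/H\le\eta$. Subtracting (SI.8) from (SI.7) and applying Lemma 2 proves (7). ∎

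## SI.3 Public goods games and the lower bound

**Lemma 3.** *Consider game (2) with individual costs $c_i\in[0,1/2]$. In every state with focal player $i$,*
$$Q(z,1)-Q(z,0)=\frac{1-\eta_i}2-c_i.\tag{SI.9}$$
*Moreover, on a fixed network with a fixed handover rule,*
$$\mathcal L_T\ge\frac1T\sum_{t<T}\mathbb E\Big[\Big(\frac12-c_{I_t}\Big)(1-a_t)\Big]-O(1/T).\tag{SI.10}$$

*Proof.* Reversing paths gives
$$\sum_{t\ge1}\lambda^t\Pr\big(i\in Y_t;\ I_1,\dots,I_t\ne i\mid I_0=i\big)=\sum_{y\sim i}\frac{d-1}{k_y}\,\frac{\mu_y}{\mu_i}f(y,i)=(d-1)(1-\eta_i).\tag{SI.11}$$
Define
$$h_y(i,Y)=\frac1{2(d-1)}\sum_{t\ge0}\lambda^t\Pr\big(y\in Y_t;\ I_0,\dots,I_t\ne y\mid I_0=i,Y_0=Y\big).$$
Then $h_i(i,Y)=0$, and (SI.11) says that $\lambda\mathbb E_ih_i(I_1,Y_1)=(1-\eta_i)/2$. For $y\ne i$,
$$h_y(i,Y)=\frac{\mathbf 1_{y\in Y}}{2(d-1)}+\lambda\mathbb E_ih_y(I_1,Y_1).$$
Substitute $V(z)=\sum_yx_yh_y(i,Y)+g_i$ into the first equation of (SI.1). The result is
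$$Q(z,a)=\sum_yx_yh_y(i,Y)+\frac12+\lambda(Pg)_i+a\Big(\frac{1-\eta_i}2-c_i\Big).$$
The second equation of (SI.1) becomes
$$g_i=\tfrac12+\lambda(Pg)_i+m\big(0,(1-\eta_i)/2-c_i\big).$$
This linear system has a solution because $\lambda<1$. Uniqueness in (SI.1) proves (SI.9).

The identity (SI.11) also holds at $\lambda=1$, where $f\equiv1$. So, given the history up to its choice, an action is met by other focal players $d-1$ times on average before it is replaced. It follows that
$$\sum_{t<T}\mathbb Ej_t=(d-1)\sum_{t<T}\mathbb Ea_t+O(1).$$
The error counts meetings with the actions standing at times $0$ and $T$. It is bounded in terms of the expected hitting times of $P$, uniformly in $T$. Hence, for any way of choosing actions,
$$\rho_T=\frac12+\frac1T\sum_{t<T}\mathbb E\Big[\Big(\frac12-c_{I_t}\Big)a_t\Big]+O(1/T).$$
Comparison with the planner who always cooperates proves (SI.10). ∎

*Proof of Theorem 1(b) and (c).* Let $\pi_t$ be the conditional probability of defection in round $t$, and let $i=I_t$. Suppose that $Q(z_t,0)-Q(z_t,1)\ge\eta_i/4$. If $e_t\le\eta_i/8$, the critic ranks defection at least as high as cooperation, so $\pi_t\ge1/2$. It follows that
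$$\eta_i\pi_t\ge\eta_i/2-4e_t,\tag{SI.12}$$
because the right side is negative when $e_t>\eta_i/8$.

For (b), take $c_i=1/2-\eta_i/4$. By (SI.9), inequality (SI.12) applies to every individual. Then (SI.10) and Lemma 1 give
$$\liminf_T\mathcal L_T\ge\frac\eta8-\frac1{16H}\ge\frac\eta{16}.$$

For (c), take $c=1/2-\delta/16$. By (SI.9), inequality (SI.12) applies whenever $\eta_i\ge\delta/4$. Since $\eta_i\le1$, every individual therefore satisfies $\pi_t\ge\eta_i/2-\delta/8-4e_t$. The long-run frequency of defection is thus at least
$$\frac\eta2-\frac\delta8-\frac1{4H}\ge\frac\eta4-\frac\delta8\ge\frac\delta8 .$$
By (SI.10), the long-run loss is at least $\delta^2/128$. ∎

*Proof of the Corollary.* By symmetry, $\eta_i=\eta$. The logistic function has slope at most $1/4$. By (SI.9), the probability of cooperation in round $t$ is therefore within $\beta e_t/2$ of the stated value. Lemma 1 gives the limit. Substituting (2) into $(1-\eta)/2>c$ gives (8). ∎

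## SI.4 Recurrent and hyperfinite networks

*Proof of Theorem 2.* By (6), for every $n$,
$$(1-\lambda^n)\Pr(\tau>n)\le\eta\le n/H+\Pr(\tau>n).\tag{SI.13}$$
If (i) holds, then $\sup_G\eta\to0$ as $\lambda\to1$. Choose $\lambda$ and $\beta$ so that the right side of (7) is at most $\varepsilon$ on all of $\mathcal G$. Then choose $\alpha$ and $\ell$ to satisfy (4). This proves (ii), which implies (iii).

If (i) fails, there is $\delta>0$ such that $\sup_G\Pr(\tau>n)>2\delta$ for all $n$. Given any $\lambda$, choose $n$ with $\lambda^n\le1/2$. By (SI.13), some $G\in\mathcal G$ has $\eta\ge\delta$. The PGG of Theorem 1(c) depends only on $\delta$ and $d$, so (iii) fails. ∎

*Proof of Theorem 3.* For the lower bound, we build a random partition from trajectories, using first-cover rounding in the manner of [18]. Start the reversed chain $\hat I$ from $\mu$. Take an independent time $\zeta$ with $\Pr(\zeta\ge n)=\lambda^n$, and put $X=\{\hat I_0,\dots,\hat I_\zeta\}$. The strong Markov property and the memorylessness of $\zeta$ give
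$$\Pr(y\notin X\mid i\in X)\le1-f(i,y).$$

Let $\sigma\ge0$ be the time of the first visit to $i$. By stationarity, $\Pr(\sigma=n)$ is nonincreasing in $n$. Given $i\in X$, the law of $\sigma$ is proportional to $\lambda^n\Pr(\sigma=n)$. Its mean is thus at most that of $\zeta$, which is $H-1$. The remaining time $\zeta-\sigma$ has conditional mean $H-1$. Hence $\mathbb E[\,|X|\mid i\in X]\le2H$, and Markov's inequality gives
$$\Pr(|X|\le4H\mid i\in X)\ge\tfrac12.$$

Draw independent copies of $X$ and discard those larger than $4H$. Assign each individual to the first retained set that contains it. An edge $\{i,y\}$ is cut exactly when the first retained set that meets it contains only one endpoint. This has probability at most
$$\frac{\Pr(i\in X,\,y\notin X)}{\Pr(i\in X,\,|X|\le4H)}+\frac{\Pr(y\in X,\,i\notin X)}{\Pr(y\in X,\,|X|\le4H)}\le2\big(1-f(i,y)\big)+2\big(1-f(y,i)\big).$$
Averaging over edges proves $\varphi_G(4H)\le4\eta$.

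For the upper bound, take a partition that attains $\varphi_G(L)$. We may assume that its communities are connected. Let $P^0$ propose a uniform neighbor, move there if it lies in the same community, and stay otherwise. This chain is reversible with respect to $\mu$.

Let $i\sim y$ lie in one community. By Kac's formula, the mean return time to $y$ under $P^0$ is at most $\Delta L/k_y$. By conditioning on the first step, it is at least $\mathbb E^0_i\tau_y/k_y$. Hence $\mathbb E^0_i\tau_y\le\Delta L$.

Let $P$ use $P^0$ with probability $\lambda$ and random handover otherwise. This is a reversible handover rule. Restricting to paths that use only $P^0$ until they hit $y$ gives
$$f(i,y)\ge\mathbb E_i^0\lambda^{2\tau_y}\ge1-2\Delta L/H$$
on every uncut edge. Thus $\eta\le\varphi_G(L)+2\Delta L/H$.

If $\mathcal G$ is hyperfinite, choosing first $L$ and then $H$ makes $\eta$ uniformly small. Theorem 1(a) then gives (ii), and hence (iii). Otherwise there is $\delta>0$ with $\sup_G\varphi_G(L)>4\delta$ for all $L$. For each $\lambda$, some network then has $\eta\ge\delta$ under every handover rule. By Theorem 1(c), statement (iii) fails. ∎

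## SI.5 Concurrent chains of play

*Proof of Theorem 4.* Keep the single-chain functions $Q$, $V$ and $U$. Let $z_t^+$ consist of $I_{t+n}$, $Y_{t+n}$ and the configuration just after round $t$. Given the history through $a_t$, it has the single-chain transition law from $(z_t,a_t)$. Define $\xi_t$ with $z_t^+$ in place of $z_{t+1}$.

Let $\chi_t$ be the indicator that one of $I_{t+1},\dots,I_{t+n-1}$ lies within distance $\ell$ of $I_{t+n}$. A ball of radius $\ell$ has $\mu$-measure at most $\Delta^{\ell+2}/N$. Since the chains are independent, $\mathbb E\chi_t\le\kappa^p$.

If $\chi_t=0$, then $z_t^+$ and $z_{t+n}$ have the same observation, because patches are single individuals. In that case the intervening rounds also leave the table of $I_{t+n}$ unchanged. By (SI.3), the inequality in (SI.5) becomes
$$|v_t-V(z_t^+)|\le e_{t+n}+\alpha H+H\lambda^\ell+H\chi_t .$$

In the proof of Lemma 1, the two new terms add at most $2H\kappa$ to $\|\tilde e\|$. At most $n$ of the indices $t'+n$ exceed $T-1$, and they add at most $H(n/T)^{1/p}\le H\kappa$. Hence $\bar e_T\le14H^2\kappa\le1/(8H)$.

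The one-round inequalities that led to (SI.7) and (SI.8) hold with $z_t^+$ in place of $z_{t+1}$. Replacing $z_t^+$ by $z_{t+n}$ changes the expectation of $U$ or $V$ by at most $H(\lambda^\ell+\mathbb E\chi_t)\le2H\kappa$. The sums now telescope with lag $n$, which gives
$$\mathcal L_T\le(1-\lambda)(\bar U_+-\bar U_-)+\frac{\log2}\beta+2\bar e_T+\frac{nH}T+4H\kappa .$$
The last three terms total at most $1/(4H)+5H\kappa\le1/H\le\eta$. Lemma 2 completes the proof. ∎
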